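\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Real rank one tensor completion by odd powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.1cm}

\noindent
{\bf Abstract.}
Singh, Shapiro and Zhang showed that, for nonzero observations, global uniqueness of a real
rank one tensor completion is decided by a system of equations for the signs, and hence can be
tested in polynomial time. We derive their theorem by repeating a single substitution in the
original equations. The substitution is valid because a real number has exactly one real root of
each odd order. The proof needs no logarithms, ranks or normal forms, and does not assume local
uniqueness.

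\section{Introduction}

The rank one completion problem asks whether a few observed entries of a tensor extend to a
tensor of rank one, and whether they do so in only one way. It has been studied from both the
geometric and the algorithmic side (see, e.g., \cite{CL,GL,HT,KKKR,SSZ,ZDN}). The main result of
Singh, Shapiro and Zhang \cite[Section 3]{SSZ} reduces these questions, over the real numbers, to
a linear system over $GF(2)$.

There are two established approaches to real uniqueness. Kahle, Kubjas, Kummer and Rosen
\cite[Section 2]{KKKR} diagonalize the equations by the Smith normal form, and observe that the
solution is unique exactly when all the resulting exponents are odd. In \cite{SSZ} the problem is
split into a real linear system for the logarithms of the absolute values, assumed to be
nondegenerate, and a system over $GF(2)$ for the signs (cf.\ also \cite[Theorem 4.1]{HT}). The
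nondegeneracy assumption can be dropped because the real rank of an integer matrix is at least its
rank modulo 2. This is the argument of Gomez-Leos and L\'opez \cite{GL} and of Cifuentes and Li
\cite[Proposition 1]{CL}, and it is the simplest one we know of.

That argument is already short, but it translates the problem into linear algebra over two fields
and then has to compare them. We avoid both the translation and the comparison. An unknown which
has an odd exponent somewhere can be eliminated, and an unknown which has only even exponents can
change its sign. This one alternative yields the uniqueness criterion together with the algorithm.

The criterion itself is not new, and the ingredients of the proof are classical. For
multiplicative elimination in binomial equations see, e.g., \cite{ES,Sot}, and for the role of odd
exponents over the reals see \cite{BBS,KKKR}. Our point is that an elimination step has only to be
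reversible on real solutions, and need not be invertible over the integers. Any odd exponent can
then serve as a pivot, and no normal form is required.

\section{The completion problem}

Let real numbers $Q_{ijk}\ne0$ be observed on a nonempty set
$\Omega\subset[n_1]\times[n_2]\times[n_3]$, where $[n]=\{1,\dots,n\}$. A rank one completion is a
real tensor $X_{ijk}=a_ib_jc_k$ which agrees with $Q$ on $\Omega$. If a slice contains no
observation, then the corresponding component of $a$, $b$ or $c$ is arbitrary. Such a slice rules
out uniqueness, even locally, and deleting it does not affect existence. So we suppose that every
slice meets $\Omega$.

All components of $a,b,c$ are then nonzero, and we can rescale them so that $a_1=b_1=1$. After
this the tensor determines the vectors: $a_i=X_{i11}/X_{111}$, $b_j=X_{1j1}/X_{111}$ and
$c_k=X_{11k}$. Hence, with $a_1=b_1=1$ fixed from now on, the completions correspond one to one to
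the solutions of
\begin{equation}\label{real}
a_ib_jc_k=Q_{ijk},\;\;(i,j,k)\in\Omega,\qquad a_i,b_j,c_k\in\R\setminus\{0\}.
\end{equation}
There are $m=|\Omega|$ equations here, and $n=n_1+n_2+n_3-2<3m$ unknowns.

The {\em sign system} has the same left hand sides:
\begin{equation}\label{sign}
a_ib_jc_k=\sgn Q_{ijk},\;\;(i,j,k)\in\Omega,\qquad a_i,b_j,c_k\in\{1,-1\}.
\end{equation}
It is the $GF(2)$ system (3.1) of \cite{SSZ} written multiplicatively, through
$a_i=(-1)^{\varepsilon_i}$, $b_j=(-1)^{\nu_j}$ and $c_k=-(-1)^{\eta_k}$. Existence also involves
the following condition.
\begin{itemize}
\item[(P)] The equations $a_ib_jc_k=|Q_{ijk}|$, $(i,j,k)\in\Omega$, have a positive solution.
\end{itemize}
This is the standing hypothesis of \cite[Section 3]{SSZ}, stated there as solvability of the
system for the logarithms.

For existence we argue as in \cite{SSZ}. The absolute values of a solution of \eqref{real} give
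(P), and its signs solve \eqref{sign}. Conversely, the componentwise product of a positive solution
from (P) and a solution of \eqref{sign} solves \eqref{real}. This proves the first part of the
theorem.

\begin{proposition}\label{exist}
A real rank one completion exists if and only if condition {\rm (P)} holds and the sign system
\eqref{sign} is solvable.
\end{proposition}

\section{Uniqueness over real numbers}\label{sec-unique}

We treat \eqref{real} and \eqref{sign} together. Let $G$ be $\R\setminus\{0\}$ or $\{1,-1\}$. In
both cases the map $x\mapsto x^d$ is a bijection of $G$ for every odd integer $d$. Consider any
system with unknowns in $G$, in which each equation sets a monomial equal to an element of $G$. By
a monomial we mean a product of integer powers of the unknowns.

Suppose that an unknown $t$ has an odd exponent $d$ in some equation. Write this {\em pivot}
equation, and any other equation of the system, as
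\begin{equation}\label{pair}
t^df=p\qquad\text{and}\qquad t^hg=q,
\end{equation}
where $f$ and $g$ are monomials in the other unknowns. For each choice of the other unknowns,
exactly one $t\in G$ satisfies the pivot equation. For that $t$, the second equation is equivalent
to its $d$-th power, that is, to
\begin{equation}\label{step}
f^{-h}g^d=p^{-h}q^d.
\end{equation}
So we can discard $t$ and the pivot equation, and replace every other equation by \eqref{step},
{\em without changing the number of solutions}.

Repeat this step until no odd exponent is left. Let $r$ be the number of unknowns which have not
been discarded, whether or not they still occur in an equation.
\begin{itemize}
\item If $r=0$, there is nothing left to choose, so there is at most one solution.
\item If $r>0$, changing the sign of a remaining unknown turns any solution of the final system
into a different one.
\end{itemize}
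Thus a solvable system has a unique solution exactly when $r=0$. The systems \eqref{real} and
\eqref{sign} have the same exponents, so we can use the same pivots for both and arrive at the same
$r$. By Proposition \ref{exist}, both are solvable if a completion exists.

To run the procedure, record for each equation only the parities of its exponents and the sign of
its right hand side, with 1 standing for odd or negative. This is a row of at most $n+1$ bits. By
\eqref{step}, a step adds the pivot row modulo 2 to each other row in which $h$ is odd, and deletes
the pivot row and the column of $t$. There are at most $n$ steps, of $O(mn)$ bit operations each.
At the end all exponents are even, so every left hand side equals 1 for $G=\{1,-1\}$. Hence
\eqref{sign} is solvable exactly when no negative right hand side remains. We have proved the rest
of the theorem.

\begin{proposition}\label{unique}
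{\rm (i)} Suppose that a real rank one completion exists. Then it is unique if and only if the sign
system \eqref{sign} has a unique solution, and this happens if and only if $r=0$.

{\rm (ii)} The number $r$ can be found, and solvability of \eqref{sign} decided, in $O(mn^2)$ bit
operations. In particular, under condition {\rm (P)}, existence and global uniqueness of a real rank
one completion can be decided in polynomial time.
\end{proposition}

As in \cite{SSZ}, condition (P) is a hypothesis of the test, and it holds automatically when the
observations come from a rank one tensor. The nondegeneracy condition (A) of \cite{SSZ} was not
used.

\section{Examples}

Two known examples illustrate the two ways in which the procedure can end. The first follows
\cite[Example 1.1]{KKKR}. Take a $2\times2\times2$ tensor with $Q_{112}=Q_{121}=Q_{211}=1$ and
$Q_{222}=q$, and put $t=a_2$. Three steps give $c_2=1$, $c_1=t^{-1}$ and $b_2=t$, and leave the
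equation $t^2=q$. Here $r=1$. There are two real completions if $q>0$, and none if $q<0$.

The second is \cite[Table 3]{SSZ}. A $3\times3\times3$ tensor is observed to equal 1 on
\[
\Omega=\{111,\,211,\,321,\,312,\,132,\,123,\,333\}.
\]
With $t=a_3$, the first six equations give $c_1=a_2=1$, $b_2=c_2=t^{-1}$ and $b_3=c_3=t$, and the
last becomes $t^3=1$. One more step, with $d=3$, gives $r=0$, so the real completion is unique. Over
$\C$ cubing is not injective, this step fails, and there are three completions.

\section{Concluding remarks}

The argument of Section \ref{sec-unique} allows arbitrary integer exponents. It therefore applies
unchanged to tensors of any order, including matrices, once the first component of every factor but
the last is set to 1. On the recorded bits the procedure is Gaussian elimination over $GF(2)$, so
$n-r$ is the rank modulo 2 of the matrix of exponents. In particular $r$ does not depend on the
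choice of pivots, and $r=0$ is the rank criterion of \cite[Proposition 1]{CL}.

\end{document}
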